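\documentclass[conference, letterpaper, 10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PER}{\mathrm{PER}}
\newcommand{\MER}{\mathrm{MER}}

\begin{document}
\title{A Short Analysis of Overlapped Chunked Codes over Line Networks by Counting Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overlapped chunked codes (OCC) reduce the cost of network coding by mixing packets only within short, overlapping chunks. Assuming a conjecture on banded random matrices, Heidarzadeh and Banihashemi bounded the error rates of binary OCC with small chunks over line networks. Their bound lies in an interval, at a point determined by an unknown dependency structure. We give a short, self-contained and unconditional proof of the best bound in that interval. It covers every schedule fixed in advance and every overhead $0<\lambda\le1$, and it lowers the factor $l^3$ in the required chunk size to $l$, the network length. For $\lambda\le2\ln2-1$, we also show that the larger of two fixed overlap ratios needs strictly less overhead on worst-case schedules, provided that the chunks are long enough and the message is long enough relative to a chunk.
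\end{abstract}

\section{Introduction}
A file sent through a packet network meets losses and delays that are hard to predict, so a code should work for every schedule of successful transmissions. Random linear network codes do, but their cost per packet grows with the file. \emph{Chunked codes} (CC) \cite{MHL} limit this cost by mixing packets only within disjoint chunks of the message. In \emph{overlapped chunked codes} (OCC), introduced independently in \cite{HB10} and \cite{SZK}, chunks share message packets and can help one another in decoding.

Heidarzadeh and Banihashemi \cite{HB11,HBJ} studied OCC with small chunks over a line of $l$ links. Let there be $q$ chunks of size (\emph{aperture}) $\alpha$, with each message packet in $\tau$ of them, and let the capacity be $1+\lambda$ times the message length. Their main result \cite[Theorems~3 and~4]{HB11} is that, for
\begin{equation}\label{eq:old}
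\alpha=\Omega\left(\frac{l^3\tau}{\lambda^3}\ln\frac{l\tau}{\lambda\epsilon}\right),
\end{equation}
the packet error rate has an upper bound lying between $\epsilon^{\chi+\tau-1}$ and $\epsilon^2$, and the message error rate has one lying between $\epsilon^{\chi+\tau-1}q$ and $\epsilon^2q$. Here $\chi$ is a constant integer that exceeds $(\tau-1)/\lambda$ by a sufficient margin.

Their argument has four stages. It estimates the flow available to each chunk, bounds the loss of independent equations at each hop, invokes a conjecture on the rank of banded random matrices that extends one in \cite{SB}, and examines two extremal types of dependency among decoding failures. We know of no other proof.\footnote{Dietzfelbinger and Walzer \cite{DW} prove a full-rank theorem for banded matrices by a reduction to queueing. Their rows are independent, which packets recoded along a line are not. The analyses in \cite{LSS} and \cite{TYYYL} concern other overlap patterns and other channel models.}

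This paper replaces the four stages by a union bound over vectors that could be orthogonal to everything the sink receives. Our contributions are as follows.
\begin{itemize}
\item We prove the best bounds in the above intervals, $\epsilon^{\chi+\tau-1}$ and $\epsilon^{\chi+\tau-1}q$, with $l$ in place of $l^3$ in \eqref{eq:old} (Theorem~\ref{thm:occ}). The result holds for $0<\lambda\le1$, $\tau\ge2$, $\chi>(\tau-1)/\lambda$ and $q\ge\chi+\tau-1$. The implied constant depends only on $\chi\lambda/(\tau-1)$. The proof consists of Lemmas~\ref{lem:cuts}--\ref{lem:block} and uses no conjecture or outside result.

\item The first two lemmas also give the error bounds for CC (Theorem~\ref{thm:cc}).

\item For $\lambda\le2\ln2-1$, we compare the actual error rates for two fixed values of $\tau$ over worst-case schedules. The larger value is strictly better once the aperture and the ratio of message length to aperture are large enough (Theorem~\ref{thm:cmp}). For the message error rate, this assumes a rate below $1/2$. The comparison is not needed for the main result.
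\end{itemize}

Several ingredients are borrowed. Following one dual vector through a network is Haeupler's projection method \cite{Hae}. The union bound over cuts goes back to Ahlswede \emph{et al.} \cite{ACLY}, and truncating a union bound by a fractional power is due to Gallager \cite{Gal}. Blocks and hyperchunks come from \cite{HB11}. The step that lets these tools handle small chunks is a rounding of the cuts, after which their number is bounded independently of the message length.

\section{Model and Problem Statement}\label{sec:model}
The network has nodes $0,\dots,l$, and link $i$ leads from node $i-1$ to node $i$. The source, node $0$, holds $k$ message packets, which are wanted by the sink, node $l$. A \emph{schedule} is a finite list of successful packets, each with a link, a departure time and a later arrival time. It is fixed before the code makes its random choices. Packets may be reordered.

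A \emph{path} consists of one packet on each link, each departing after the previous one arrives. The \emph{capacity} $n$ is the largest number of disjoint paths. Throughout,
\[
n\ge(1+\lambda)k,\qquad 0<\lambda\le1.
\]
Our upper bounds hold for every such schedule.\footnote{This is the range of $\lambda$ in \cite{HBJ}. A schedule of larger capacity is covered by taking $\lambda=1$.} They include the \emph{worst-case} schedules of \cite{HB11}, in which every link carries exactly $n$ packets, and arrivals and departures alternate at each interior node.

The message is divided into $q$ \emph{blocks} of $b$ packets, indexed modulo $q$. For an integer $1\le\tau\le q$, \emph{chunk} $\omega$ consists of blocks $\omega,\dots,\omega+\tau-1$. The aperture is $\alpha=\tau b$, and the overlap is $\gamma=(\tau-1)b$. The case $\tau=1$ is CC. We write
\[
\mu=(1+\lambda)b\le n/q.
\]

Every packet is given an independent, uniformly random chunk as its \emph{label}. A packet labeled $\omega$ is an \emph{$\omega$-packet}. It is a uniformly random binary combination of the $\omega$-packets that its sender has received, and is zero if there are none. The source combines the message packets of chunk $\omega$. We identify the content of a packet with its global encoding vector in $\F^k$.

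The sink solves all its equations together. The \emph{packet error rate} (PER) is the expected fraction of message packets left undetermined. The \emph{message error rate} (MER) is the probability that there is at least one such packet. The problem is to bound both in terms of $\alpha$, $\tau$ and $\lambda$.

\section{CC with Small Apertures}\label{sec:cc}
The two lemmas of this section hold for every $\tau$. We apply them here to CC, and afterwards to OCC.

Let $t_0=-\infty$ and $t_l=+\infty$, and let $t_1,\dots,t_{l-1}$ be arbitrary in $\mathbb{R}\cup\{+\infty\}$. The corresponding \emph{cut} consists, for each $i$, of the packets on link $i$ that depart strictly after $t_{i-1}$ and arrive strictly before $t_i$.

\begin{lemma}\label{lem:cuts}
For $0<\delta<1$, there is a family $\mathcal{C}$ of at most $M_\delta=(1+l/\delta)^{l-1}$ sets of packets, each of size at least $(1-\delta)n$, such that every cut contains a member of $\mathcal{C}$. The family depends only on $\delta$ and the schedule.
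\end{lemma}

\begin{IEEEproof}
Fix $n$ disjoint paths, and let $h=\lceil\delta n/l\rceil$. For each $0<i<l$, fix an ordering of the paths by arrival time at node $i$. Given a cut, the paths that reach node $i$ before $t_i$ form an initial segment $A_i$ of this ordering. Put $c_i=\lfloor|A_i|/h\rfloor$. Then $A_i^-\subseteq A_i\subseteq A_i^+$, where $A_i^-$ and $A_i^+$ are the initial segments of sizes $c_ih$ and $\min\{n,c_ih+h-1\}$. Let $A_0^+$ be empty, and let $A_l^-$ contain all $n$ paths.

A path in $A_i^-\setminus A_{i-1}^+$ leaves node $i-1$ after $t_{i-1}$ and reaches node $i$ before $t_i$, so its packet on link $i$ lies in the cut. The set $C$ of all these packets, for $1\le i\le l$, satisfies
\[
|C|\ge\sum_{i=1}^{l}\bigl(|A_i^-|-|A_{i-1}^+|\bigr)\ge n-(l-1)(h-1),
\]
which is at least $(1-\delta)n$. Moreover, $C$ is determined by the integers $c_1,\dots,c_{l-1}\in[0,l/\delta]$.
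\end{IEEEproof}

A \emph{test} on a set $S$ of chunks is a family $x=(x_\omega)_{\omega\in S}$, where $x_\omega\in\F^k$ is a nonzero vector supported on chunk $\omega$. The sink \emph{misses} the test if, for every $\omega\in S$, all the $\omega$-packets it receives are orthogonal to $x_\omega$.

\begin{lemma}\label{lem:test}
Let $X$ be a fixed set of at most $2^d$ tests on a set $S$ of $s$ chunks. For $0<\theta\le\ln2$ and $0<\delta<1$, the probability that the sink misses some test in $X$ is at most
\begin{equation}\label{eq:key}
e^{\theta d}\left(M_\delta\,e^{-(1-e^{-\theta})(1-\delta)\mu}\right)^{s}.
\end{equation}
In particular, if $0<\sigma\le1$ and $d\le(\mu-\sigma b+1)s$, this probability is at most $z_\sigma^s$, where
\begin{equation}\label{eq:z}
z_\sigma=(9l/\sigma)^l\,e^{-\sigma^2b/8}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a test $x$. For $\omega\in S$, a node is \emph{informed} about $\omega$ once it has received an $\omega$-packet not orthogonal to $x_\omega$. The source is always informed. An $\omega$-packet is \emph{wasted} if it is sent by a node informed about $\omega$, but is orthogonal to $x_\omega$.

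Condition on all labels, and reveal the coefficients of the packets in order of departure. When the sender of an $\omega$-packet is informed about $\omega$, the inner product of the packet with $x_\omega$ is a fair bit, given the past. (At the source this uses $x_\omega\ne0$.) Hence any $N$ specified packets are all wasted with probability at most $2^{-N}$.

Suppose that the sink misses $x$. For $\omega\in S$, let $t_i$ be the time at which node $i$ becomes informed about $\omega$, or $+\infty$ if it never does. These times define a cut, and all $\omega$-packets in that cut are wasted. By Lemma~\ref{lem:cuts}, there are thus sets $C_\omega\in\mathcal{C}$ such that
\begin{equation}\label{eq:wasted}
\text{all $\omega$-packets in $C_\omega$ are wasted, for all $\omega\in S$.}
\end{equation}

Now fix one of the at most $M_\delta^s$ choices of $(C_\omega)_{\omega\in S}$. Let $N$ count the packets that have a label $\omega\in S$ and lie in the corresponding $C_\omega$. Given the labels, the probability that \eqref{eq:wasted} holds for some $x\in X$ is at most
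\[
\min\{1,2^{d-N}\}\le e^{\theta(d-N)}.
\]
The labels are independent, so $N$ is a sum of independent indicators, one for each packet. Their means $p_j$ add up to $\sum_{\omega\in S}|C_\omega|/q\ge(1-\delta)\mu s$. Therefore
\[
\E e^{-\theta N}=\prod_j\bigl(1-(1-e^{-\theta})p_j\bigr)\le e^{-(1-e^{-\theta})(1-\delta)\mu s}.
\]
Summing over the choices of $(C_\omega)$ proves \eqref{eq:key}.

For the last assertion, take $\theta=\sigma/4$ and $\delta=\theta/2$. Then $(1-e^{-\theta})(1-\delta)\ge\theta(1-\theta/2)^2\ge\theta-\theta^2$. So \eqref{eq:key} is at most the $s$th power of $e^\theta M_\delta\,e^{\theta^2\mu-\theta\sigma b}$. This quantity is at most $z_\sigma$, because $e^\theta M_\delta\le(9l/\sigma)^l$ and $\mu\le2b$.
\end{IEEEproof}

\begin{theorem}\label{thm:cc}
Let $0<\lambda\le1$ and $0<\epsilon<1$. Over any schedule of capacity at least $(1+\lambda)k$, a CC with
\[
\alpha\ge\frac{8}{\lambda^2}\left(l\ln\frac{9l}{\lambda}+\ln\frac1\epsilon+2\right)
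\]
has $\PER\le\epsilon$ and $\MER\le\epsilon q$. The probability that $\epsilon q$ or more chunks are undecodable is at most $e^{-\epsilon q}$.
\end{theorem}

\begin{IEEEproof}
If $s$ given chunks are all undecodable, the sink misses one of the fewer than $2^{sb}$ tests on them. Since $b=\mu-\lambda b$, this has probability at most $z_\lambda^s\le(\epsilon/e^2)^s$. Taking $s=1$ gives the first two claims. For the third, take $s=\lceil\epsilon q\rceil$ and use $\binom qs\le(e/\epsilon)^s$.
\end{IEEEproof}

\section{OCC with Small Apertures}\label{sec:occ}
We keep the conservative notion of recovery used in \cite{HB11}. Fix an integer $\chi$ such that
\begin{equation}\label{eq:chi}
\chi>\frac{\tau-1}{\lambda},\qquad \chi+\tau-1\le q,
\end{equation}
and put $\sigma=\lambda-(\tau-1)/\chi$, so that $0<\sigma\le1$. A \emph{hyperchunk} consists of $\chi$ consecutive chunks. It is \emph{bad} if the sink's packets with these labels do not determine all $\chi+\tau-1$ of its blocks. A block is \emph{bad} if all hyperchunks containing it are bad. Every block that is not bad is recovered.

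We show that a bad block forces the sink to miss a single test on many chunks. Lemma~\ref{lem:test} bounds the probability of this directly, so the dependency between hyperchunks never has to be described.

\begin{lemma}\label{lem:block}
Under \eqref{eq:chi}, any given block is bad with probability at most $(8\chi z_\sigma)^{\tau/2}$.
\end{lemma}

\begin{IEEEproof}
An interval of $s\le\chi$ consecutive chunks covers $s+\tau-1$ blocks. A vector supported on these blocks is \emph{admissible} if it is nonzero on each of the $s$ chunks and, in case $s<\chi$, vanishes on the first $\tau-1$ or the last $\tau-1$ of the blocks. Its restrictions to the chunks form a test. Call the interval \emph{weak} if the sink misses such a test.

There are at most $2^{sb+1}$ admissible vectors if $s<\chi$, and at most $2^{(\chi+\tau-1)b}$ if $s=\chi$. Both numbers are at most $2^{(\mu-\sigma b+1)s}$, since $\mu-\sigma b=(\chi+\tau-1)b/\chi$. Tests on disjoint sets of chunks combine into one test on their union. By Lemma~\ref{lem:test}, given disjoint intervals with $m$ chunks in total are therefore all weak with probability at most $z_\sigma^m$.

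Consider a bad hyperchunk. Some nonzero vector $x$ supported on its blocks is orthogonal to all its packets at the sink. Take a maximal interval of its chunks on each of which $x$ is nonzero, and let $s$ be its length. Unless the interval starts at the first chunk of the hyperchunk, $x$ vanishes on the preceding chunk, and hence on the first $\tau-1$ blocks of the interval. The same holds at the other end. Thus the interval is weak. If it reaches neither end, then $s+\tau-1>2(\tau-1)$, because $x$ is nonzero on it; that is, $s\ge\tau$.

Number the blocks so that the given one is block $\tau$, and suppose that it is bad. Then the hyperchunks starting at chunks $1,\dots,\tau$ are bad. They lie in the window $W=\{1,\dots,\chi+\tau-1\}$, which has at most $2\chi$ chunks. We claim that $W$ contains disjoint weak intervals of total length at least $\tau/2$.

This is clear if some weak interval in $W$ has length at least $\tau$. Otherwise, at least $\tau/2$ of these hyperchunks begin with a weak interval, or at least $\tau/2$ end with one. In the first case, scan their first chunks from left to right. Whenever one is not yet covered, select the weak interval that starts there. The selected intervals are disjoint and cover all these first chunks. The second case is symmetric, and the claim follows.

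A family of disjoint intervals in $W$ of total length $m$ is specified by choosing $m$ chunks and marking those that start an interval. So there are at most $(4\chi)^m$ such families. We may assume $8\chi z_\sigma\le1$, and then the block is bad with probability at most
\[
\sum_{m\ge\tau/2}(4\chi z_\sigma)^m\le(8\chi z_\sigma)^{\tau/2}\sum_{m\ge1}2^{-m}=(8\chi z_\sigma)^{\tau/2}.
\]
\end{IEEEproof}

The main result follows by substitution.

\begin{theorem}\label{thm:occ}
Let $0<\lambda\le1$, $0<\epsilon<1$ and $\tau\ge2$, and let $\chi$ satisfy \eqref{eq:chi}. Apply an OCC with
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{8}{\sigma^2}\Bigl(\tau l\ln\frac{9l}{\sigma}+\tau\ln(8\chi)+2(\chi+\tau-1)\ln\frac1\epsilon\Bigr)
\end{equation}
over any schedule of capacity at least $(1+\lambda)k$. Then:
\begin{itemize}
\item[(i)] the expected fraction of bad blocks, and hence the PER, is at most $\epsilon^{\chi+\tau-1}$;
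\item[(ii)] the probability that some block is bad, and hence the MER, is at most $\epsilon^{\chi+\tau-1}q$.
\end{itemize}
Condition \eqref{eq:alpha} holds whenever
\begin{equation}\label{eq:new}
\alpha\ge c\,\frac{l\tau}{\lambda^3}\ln\frac{l\tau}{\lambda\epsilon},
\end{equation}
where $c$ depends only on $\kappa=\chi\lambda/(\tau-1)$. For $\chi=\lceil2(\tau-1)/\lambda\rceil$, one can take $c$ to be an absolute constant.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:z} and $\alpha=\tau b$, condition \eqref{eq:alpha} is equivalent to $(8\chi z_\sigma)^{\tau/2}\le\epsilon^{\chi+\tau-1}$. Averaging the bound of Lemma~\ref{lem:block} over the $q$ blocks gives (i), and summing it gives (ii).

Next, $\sigma=(1-1/\kappa)\lambda$ and $\chi+\tau-1\le2\kappa\tau/\lambda$. Put $L=\ln(l\tau/(\lambda\epsilon))\ge\ln2$. The three terms in the parentheses of \eqref{eq:alpha} are $O(\tau lL)$, $O(\tau L)$ and $O(\tau L/\lambda)$, and $8/\sigma^2=O(\lambda^{-2})$. The implied constants depend only on $\kappa$ and are bounded for $2\le\kappa\le3$, a range that includes the stated choice of $\chi$.
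\end{IEEEproof}

Condition \eqref{eq:old} implies \eqref{eq:new}.\footnote{As in \cite{HB11}, the choice of $\chi$ is absorbed into the constant. Some such dependence is unavoidable. If the sink receives $n=(1+\lambda)k$ packets, then with probability $(1-\tau/q)^n$ none of them involves a given block. As $k$ grows, this tends to $e^{-(1+\lambda)\alpha}$, regardless of $\chi$.} So every upper bound in the intervals of \cite[Theorems~3 and~4]{HB11} is valid, whatever the type of dependency between hyperchunks may be. In particular, we obtain the value that would result if the $\chi+\tau-1$ hyperchunks containing a block failed independently, each with probability $\epsilon$.\footnote{The bounds in \cite{HB11} are called ``tight'' relative to a postulated class of joint distributions of hyperchunk failures. This is not a lower bound on the error rate of the code. We bound the distribution that the code actually produces, and make no statement about other members of such a class.}

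\section{Comparison Results}\label{sec:cmp}
In \cite[Theorems~5 and~6]{HB11}, overlaps are ranked by comparing upper bounds. The estimate \eqref{eq:key} is sharp enough to rank the error rates themselves. We first apply it to the decoder that uses all chunks together. The argument resembles the enumeration of error events for convolutional codes \cite{Vit}.

\begin{lemma}\label{lem:upper}
Let $0<\theta\le\ln2$ satisfy $\theta<(1+\lambda)(1-e^{-\theta})$. There is a constant $A=A(l,\lambda,\theta)$ such that, if $b\ge A$ and $k/\alpha\ge A$, then
\[
\PER\le e^{-\theta\gamma},\qquad \MER\le qe^{-\theta\gamma}
\]
over any schedule of capacity at least $(1+\lambda)k$.
\end{lemma}

\begin{IEEEproof}
Choose $0<\delta<1$ with $\eta:=(1-e^{-\theta})(1-\delta)(1+\lambda)-\theta>0$, and put $y=M_\delta e^{-\eta b}$. For large $A$, we have $y\le\min\{1/4,e^{-\eta b/2}\}$ and $y^q\le e^{-\eta k/2}\le e^{-\theta\gamma}/2$.

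If a given block is not fully recovered, some vector $x$ that is nonzero on this block is orthogonal to all the sink's packets. By \eqref{eq:key} with $d=qb$, the probability that such an $x$ exists and is nonzero on every chunk is at most $y^q$.

For any other such $x$, the $\tau$ chunks containing the block lie in a maximal cyclic interval of $s<q$ chunks on which $x$ is nonzero. For each $s$, there are at most $s$ possible intervals. Number the chunks of the interval $1,\dots,s$. As $x$ vanishes on chunks $0$ and $s+1$, its restrictions to these $s$ chunks are determined by blocks $\tau,\dots,s$. So \eqref{eq:key} applies with $d=sb-\gamma$. Altogether, the block fails with probability at most
\[
y^q+e^{-\theta\gamma}\sum_{s\ge1}sy^s\le\left(\tfrac12+\tfrac49\right)e^{-\theta\gamma}.
\]
Average and sum over the blocks.
\end{IEEEproof}

The function $\theta/(1-e^{-\theta})$ increases from $1$ to $2\ln2$ on $(0,\ln2]$. For $0<\lambda\le2\ln2-1$, let $\theta_\lambda$ be the point where it equals $1+\lambda$. Lemma~\ref{lem:upper} allows every positive $\theta<\theta_\lambda$. Counting packets on the last link gives a nearly matching converse.

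\begin{lemma}\label{lem:lower}
Fix $0<\lambda\le2\ln2-1$ and $\tau\ge1$. Over any worst-case schedule of capacity $n=\lceil(1+\lambda)k\rceil$, we have $\PER\ge p$ and $\MER\ge\min\{1/2,qp\}$, where
\[
p=\exp\left(-\theta_\lambda\Bigl(1-\frac1\tau+\frac1{4\tau^2}\Bigr)\alpha-o(\alpha)\right)
\]
as $\alpha$ and $k/\alpha$ tend to infinity, uniformly in the schedule.
\end{lemma}

\begin{IEEEproof}
Write $\theta=\theta_\lambda$ and $\nu=(1+\lambda)e^{-\theta}=\theta/(e^\theta-1)$. Then $1-\theta/2\le\nu<1$, and $\nu\ge\theta$ because $e^\theta\le2$. Put
\[
s=\left\lfloor\frac{\tau-1}{1-\nu}\right\rfloor+1,\quad a=s-\tau+1,\quad m=(1+\lambda)s.
\]
Thus $s\ge\tau$ and $0<a-\nu s\le1-\nu\le\theta/2$.

Given $s$ consecutive chunks, there are $a$ blocks that lie in no other chunk. These blocks cannot all be recovered if the number $N$ of the sink's packets with these $s$ labels is below $ab$. Now $N$ is binomial with parameters $n$ and $s/q$. As $b,q\to\infty$, Stirling's formula gives
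\[
\pi:=\Pr[N<ab]\ge\Pr[N=ab-1]=e^{-Db-o(b)},
\]
where $D=a\ln(a/m)-a+m$. Using $m=\nu se^\theta=\nu s+\theta s$, and then $\ln u\le u-1$, we find
\begin{align*}
D&=\theta(\tau-1)+a\ln\frac{a}{\nu s}-a+\nu s\\
&\le\theta(\tau-1)+\frac{(a-\nu s)^2}{\nu s}\le\theta\Bigl(\tau-1+\frac1{4\tau}\Bigr).
\end{align*}

Averaging over the $q$ positions of the interval shows that $\PER\ge\pi/(ab)$. For the MER, take $r=\lfloor q/s\rfloor$ disjoint intervals. Their counts $N_1,\dots,N_r$ are coordinates of a multinomial vector. Such coordinates are negatively associated \cite{JP}, and in particular satisfy
\[
\Pr[N_i\ge ab\text{ for all }i]\le\prod_i\Pr[N_i\ge ab].
\]
Hence $\MER\ge1-e^{-\pi r}\ge\min\{1,\pi r\}/2$. The factors $ab$ and $2q/r$ are absorbed by $e^{o(\alpha)}$.
\end{IEEEproof}

\begin{theorem}\label{thm:cmp}
Fix $l$, $0<\lambda\le2\ln2-1$ and $1\le\tau<\tau'$. There is a positive $\lambda'<\lambda$ for which the following holds whenever $\alpha$ and $k/\alpha$ are large enough. Consider two codes with message length $k$ and aperture $\alpha$. The first has parameter $\tau$ and runs over a worst-case schedule of capacity $\lceil(1+\lambda)k\rceil$. The second has parameter $\tau'$ and runs over any schedule of capacity at least $(1+\lambda')k$. Then the second code has the smaller PER. If the MER of the first code is below $1/2$, the second also has the smaller MER.
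\end{theorem}

\begin{IEEEproof}
Since $1/\tau-1/\tau'\ge1/(\tau(\tau+1))>1/(4\tau^2)$, some positive $\theta<\theta_\lambda$ satisfies
\[
\theta\Bigl(1-\frac1{\tau'}\Bigr)>\theta_\lambda\Bigl(1-\frac1\tau+\frac1{4\tau^2}\Bigr).
\]
Choose $\lambda'$ with $\theta/(1-e^{-\theta})<1+\lambda'<1+\lambda$. Apply Lemma~\ref{lem:lower} to the first code, and Lemma~\ref{lem:upper} to the second, whose overlap is $(1-1/\tau')\alpha$. Their numbers of chunks differ by the constant factor $\tau'/\tau$. So each of the two error rates in question is smaller for the second code by a factor exponential in $\alpha$.
\end{IEEEproof}

In this regime, a larger overlap reaches the same error rate with strictly less overhead at the same aperture. Taking $\tau=1$ separates OCC from CC.

\end{document}
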